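# Point vs. Interval Temporal Logic under Homogeneity: Translating LTL into BE Costs Exactly One Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the homogeneity assumption, Halpern and Shoham's interval temporal logic HS can express whatever LTL and CTL\* can say about finite paths. Bozzelli, Molinari, Montanari, Peron, and Sala proved this by translating LTL over finite words into the fragment BE of prefixes and suffixes, and finitary CTL\* into the fragment ABE. They also showed that interval formulas can be exponentially shorter than point-based ones. Can they also be forced to be much longer?

In this paper, we determine the cost of the two translations, taking the number of distinct subformulas as the size of a formula. We exhibit LTL formulas of length $O(n)$ such that every HS formula with the same truth value on all finite paths has size at least $2^n-n$, in each of the three semantic variants of HS. We match this bound with translations of size $2^{O(n)}$. If only the Kripke models of a formula have to be preserved, an exponential lower bound still holds for the target BE. We also show that removing the backward modality $\langle\overline E\rangle$ from computation-tree-based HS, while preserving truth on initial finite paths, costs at least two exponentials. Finally, our translation is correct on infinite words too. It follows that computation-tree-based HS with infinite intervals is exactly as expressive as CTL\*, as Bozzelli et al. conjectured.

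## 1 Introduction

*Point-based temporal logics*, such as LTL and CTL\*, describe a computation one state at a time. *Interval temporal logics* evaluate formulas on stretches of computation. The best known one is Halpern and Shoham's HS [7], whose modalities move between intervals. In model checking (MC), the intervals are the finite paths, or *traces*, of a Kripke structure. The usual labeling is *homogeneous*: a proposition letter is true on a trace when it is true at all its states [10]. We assume homogeneity throughout.

The two approaches were compared by Bozzelli, Molinari, Montanari, Peron, and Sala [2], for a state-based, a computation-tree-based, and a trace-based variant of HS, written $\mathsf{HS}_{\mathsf{st}}$, $\mathsf{HS}_{\mathsf{ct}}$, and $\mathsf{HS}_{\mathsf{lin}}$. Their main theorem states that $\mathsf{HS}_{\mathsf{ct}}$ is as expressive as finitary CTL\*. One half of it rests on two translations:

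- from LTL over finite words into BE [2, Theorem 4.5];
- from finitary CTL\* into ABE, preserving truth on every trace [2, Theorem 4.6].

Both are obtained through Wilke's closure theorem [13], and they come with no bound on the size of the output. The same paper suggests that the gap between $\mathsf{HS}_{\mathsf{ct}}$ and full CTL\* could be closed by admitting infinite intervals, and leaves the question open.

The succinctness results we are aware of all favor intervals. BE is exponentially more succinct than LTL [2, proof of Theorem 3.5]. Under the trace-based semantics, LTL translates linearly into the fragment AB [2, Theorem 3.3], which is exponentially more succinct than LTL with past [3]. As for limitations of BE, Della Monica, Montanari, Puppis, and Sala [4] proved that its satisfiability problem is in EXPSPACE. None of these results tells how far the two translations above can be improved.

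**Our contribution.** We prove that both translations cost exactly one exponential. The lower bound holds even if the target is full HS, under any of the three variants, and even with only two proposition letters. The upper bound is given by a direct construction, which turns an LTL formula $\varphi$ with $k$ temporal subformulas into a BE formula with $O(|\varphi|\cdot5^k)$ subformulas.

These bounds concern translations that preserve truth on all traces, as the two translations of [2] do. One may also require only that the same Kripke structures be models. Under this weaker requirement we prove an exponential lower bound for the target BE, so that each of LTL and BE is exponentially more succinct than the other. We do not prove such a bound for ABE, $\mathsf{HS}_{\mathsf{ct}}$, or $\mathsf{HS}_{\mathsf{st}}$.

It also follows from [2] that the modality $\langle\overline E\rangle$, which extends an interval into the past, adds no expressive power to $\mathsf{HS}_{\mathsf{ct}}$. We give doubly exponential lower bounds for its removal. Table 1 collects the results.

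| From | To | Preserving | Size of the target |
|---|---|---|---|
| LTL | BE, or HS in any variant | truth on all traces | $2^{\Theta(n)}$ |
| finitary CTL\* | ABE, $\mathsf{HS}_{\mathsf{st}}$, or $\mathsf{HS}_{\mathsf{ct}}$ | truth on all traces | $2^{\Theta(n)}$ |
| LTL formulas expressible in BE | BE | models | at least $2^{\Omega(n)}$ |
| $\mathsf{BE\overline E}_{\mathsf{ct}}$ | $\mathsf{HS}_{\mathsf{ct}}$ without $\langle\overline E\rangle$ | truth on initial traces | at least $2^{2^{\Omega(n)}}$ |
| $\mathsf{BE\overline E}_{\mathsf{ct}}$ | BE | models | at least $2^{2^{\Omega(n)}}$ |

*Table 1. Worst-case cost of translating a formula of size $n$.*

Finally, our BE formulas are correct on infinite words as well. We use this to confirm that $\mathsf{HS}_{\mathsf{ct}}$ with infinite intervals is as expressive as CTL\*.

Several ideas come from earlier work. The closest relative of our counting lemma (Lemma 3.1) is the exponential bound on overlapping minimal intervals of a BE formula in [4, Section 3.3]. Comparing two positions on $n$ letters is a standard source of succinctness gaps [5, 9]. Guessing the behavior of some subformulas and simplifying the formula accordingly is the method of Sickert and Esparza [12]. Our runs are those of a cascade of reset automata, as used for instance in [1], and the alternation of minimal prefixes and suffixes goes back to Schützenberger [11].

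**Structure of the paper.** Section 2 fixes the notation and presents our main example. Section 3 proves the lower bounds. Section 4 gives the singly exponential translations, and Section 5 deals with infinite intervals. The conclusions list the remaining questions.

## 2 Preliminaries

Let $\mathit{AP}$ be a finite set of proposition letters. Unless stated otherwise, a *word* is a non-empty, finite or infinite, sequence $w=w(0)w(1)\cdots$ over $2^{\mathit{AP}}$. We write $w[i,j]$ for $w(i)\cdots w(j)$, and $w_{\ge i}$ for the suffix starting at position $i$. A position $i$ is *inner* if $i+1<|w|$. The *proper prefixes* of $w$ are the words $w[0,j]$ with $j$ inner, and its *proper suffixes* are the words $w_{\ge i}$ with $1\le i<|w|$.

### 2.1 Kripke structures and standard temporal logics

A *Kripke structure* $\mathcal K$ has a set of states labeled by subsets of $\mathit{AP}$, a left-total transition relation, and an initial state. A *trace* is a non-empty finite path. A path is *initial* if it starts at the initial state. The *computation tree* $\mathcal C(\mathcal K)$ is the unwinding of $\mathcal K$ from that state.

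For a finite word $w$ and $a\subseteq\mathit{AP}$, let $\mathcal K(w,a)$ be the structure with states $0,\dots,|w|$, initial state $0$, edges $i\to i+1$, and a loop on $|w|$. State $i<|w|$ has label $w(i)$, and state $|w|$ has label $a$.

LTL formulas are built from $\top$ and proposition letters by $\neg$, $\wedge$, $\mathsf X$, and $\mathsf U$, with the usual abbreviations $\mathsf F$ and $\mathsf G$. We write $w\models\varphi$ if $\varphi$ holds at position $0$ of $w$. A formula $\mathsf X\varphi$ is false at the last position of a finite word. CTL\* adds the quantifier $\exists$ over the infinite paths from the current state. *Finitary* CTL\* is evaluated on traces, and uses instead the quantifier $\exists_f$ over traces. A structure is a *model* of an LTL or CTL\* formula if all its initial infinite paths satisfy it.

### 2.2 The logic HS and its semantic variants

HS formulas are given by
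$$\psi::=\top\mid p\mid\neg\psi\mid\psi\wedge\psi\mid\langle B\rangle\psi\mid\langle E\rangle\psi\mid\langle\overline B\rangle\psi\mid\langle\overline E\rangle\psi .$$
A letter $p$ holds on an interval if it holds at all its points. The four modalities ask for $\psi$ on some proper prefix, proper suffix, proper right extension, and proper left extension, respectively. Their duals are written $[B]$, $[E]$, and so on.

As in [2], the other eight modalities of HS are abbreviations. Each occurrence adds a bounded number of subformulas, so taking them as primitive would change our bounds on size by a constant factor only. We need just $\langle A\rangle\psi:=\eta\vee\langle E\rangle\eta$, where $\eta=[E]\bot\wedge(\psi\vee\langle\overline B\rangle\psi)$. It asks for $\psi$ on an interval starting at the last point of the current one. Fragments are named after their modalities.

The three variants of [2] differ in their intervals:

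- in $\mathsf{HS}_{\mathsf{st}}$, they are the traces of $\mathcal K$;
- in $\mathsf{HS}_{\mathsf{ct}}$, they are the traces of $\mathcal C(\mathcal K)$;
- in $\mathsf{HS}_{\mathsf{lin}}$, an initial infinite path is fixed first, and they are its intervals of positions $[i,j]$.

In each case, $\mathcal K$ is a *model* of $\psi$ if $\psi$ holds on all initial intervals (of all initial infinite paths, in the third case).

The truth of a BE formula depends only on the word labeling the interval, so the variants coincide on BE, and we write $w\models\psi$. The same clauses define $w\models\psi$ for infinite $w$. We use the BE formulas
$$\mathit{pt}:=[B]\bot,\qquad\mathit{first}(p):=p\vee\langle B\rangle p,\qquad\mathit{last}(p):=p\vee\langle E\rangle p .$$
They say that $|w|=1$, that $p\in w(0)$, and, for finite $w$, that $p$ holds at the last position.

### 2.3 Size and equivalence

The *size* $|\varphi|$ of a formula is the number of its distinct subformulas. Its *length* $\|\varphi\|$ is the number of its symbols, so that $|\varphi|\le\|\varphi\|$.

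Two formulas are *equivalent* if they have the same finite Kripke models. An HS formula $\psi$ is *strongly equivalent* to an LTL formula $\varphi$, under a given variant, if in every finite Kripke structure $\psi$ holds exactly on the intervals whose trace satisfies $\varphi$. For $\mathsf{HS}_{\mathsf{st}}$ and $\mathsf{HS}_{\mathsf{ct}}$, the same definition applies to finitary CTL\* formulas $\varphi$. Strong equivalence is what [2, Theorem 4.6] provides.

### 2.4 An example: the first block contains the last symbol

For $n\ge1$, let $\Sigma=2^{\{p_1,\dots,p_n\}}$ and $N=|\Sigma|=2^n$. A further proposition letter $\#$ separates *blocks* of symbols of $\Sigma$. We also write $\#$ for the symbol $\{\#\}$, and likewise for other markers. For $\Gamma\subseteq\Sigma$, let $\ell(\Gamma)$ be a possibly empty word listing the elements of $\Gamma$. Consider the formula
$$\varphi_n:=\neg\#\ \mathsf U\ \Big(\neg\#\wedge\bigwedge_{r=1}^n\big(p_r\leftrightarrow\mathsf F(p_r\wedge\neg\mathsf X\top)\big)\Big),$$
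of length $O(n)$. A finite word over $\Sigma\cup\{\#\}$ ending with $\sigma\in\Sigma$ satisfies $\varphi_n$ if and only if $\sigma$ occurs in its first block.

A BE formula can isolate the first block by $\langle B\rangle$, but then it loses sight of the last symbol. The obvious remedy is to distinguish $2^n$ cases, one for each $\sigma$. We will see that HS cannot do substantially better.

## 3 Lower bounds

In this section, we first bound the number of different behaviors an HS formula can show on the intervals that cross a given cut. We then derive all our lower bounds from this fact.

### 3.1 Counting rows and columns

Let $u$ and $z$ be finite words, and let $I$ and $J$ be the sets of positions of $uz$ lying in $u$ and in $z$, respectively. In each variant, positions $i\le j$ of $uz$ determine an interval $[i,j]$ of $\mathcal K(uz,\emptyset)$. Its left extensions are the intervals $[i',j]$ with $i'<i$. Its right extensions are the intervals $[i,j']$ with $j<j'<|uz|$, together with all intervals that start at $i$ and end beyond $uz$.

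Fix a variant. Let $M_\psi$ be the Boolean $I\times J$ matrix whose entry $(i,j)$ is the truth value of $\psi$ on $[i,j]$.

**Lemma 3.1.** *For every HS formula $\psi$, the matrix $M_\psi$ has at most $2^{|\psi|}\cdot|J|$ distinct rows and at most $2^{|\psi|}\cdot|I|$ distinct columns.*

*Proof.* Let $\psi$ have $h$ subformulas of the forms $p$, $\langle B\rangle\chi$, $\langle\overline B\rangle\chi$, and $e$ subformulas of the forms $\langle E\rangle\chi$, $\langle\overline E\rangle\chi$. The *signature* of $i\in I$ has two parts. The first consists of $h$ bits:

- for $p$, whether $p$ holds at all positions $i'\ge i$ of $I$;
- for $\langle B\rangle\chi$, whether $\chi$ holds on some $[i,j']$ with $j'\in I$;
- for $\langle\overline B\rangle\chi$, whether $\chi$ holds on some interval that starts at $i$ and ends beyond $uz$.

The second part consists of row $i$ of the matrices of the other $e$ subformulas.

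Positions with the same signature have the same row in $M_\xi$, for every subformula $\xi$ of $\psi$. We argue by induction on $\xi$. The Boolean cases are immediate, and the rows of $\langle E\rangle\chi$ and $\langle\overline E\rangle\chi$ belong to the signature. Entry $(i,j)$ of $M_p$ is the conjunction of the bit for $p$ and a condition on $j$ alone. Entry $(i,j)$ of $M_{\langle B\rangle\chi}$ is the disjunction of the corresponding bit and the entries $M_\chi(i,j')$ with $j'\in J$ and $j'<j$. The same holds for $\langle\overline B\rangle\chi$, with $j'>j$.

It remains to count signatures. For fixed $j$, entry $(i,j)$ of $M_{\langle E\rangle\chi}$ is non-increasing in $i$, and that of $M_{\langle\overline E\rangle\chi}$ is non-decreasing in $i$. Hence the second part changes at most $e|J|$ times as $i$ runs through $I$. There are thus at most
$$2^h(e|J|+1)\le2^{h+e}|J|\le2^{|\psi|}|J|$$
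signatures.

The argument for columns is symmetric. The columns of $\langle B\rangle\chi$ and $\langle\overline B\rangle\chi$ are monotone in $j$. The bit of $j$ for $p$ tells whether $p$ holds at all positions $j'\le j$ of $J$. The bit for $\langle E\rangle\chi$ tells whether $\chi$ holds on some $[i',j]$ with $i'\in J$. No bit is needed for $\langle\overline E\rangle\chi$. ∎

### 3.2 From LTL to HS

The formula $\varphi_n$ of Subsection 2.4 realizes all $2^N$ possible rows over $N$ columns. This gives the following bound.

**Theorem 3.2.** *Under each of the three variants, every HS formula strongly equivalent to $\varphi_n$ has size at least $2^n-n$. Moreover, there are LTL formulas of size $O(n)$ over two proposition letters for which the bound $2^n-n-\log_2(n+1)$ holds.*

*Proof.* Let $u$ be the concatenation of the words $\ell(\Gamma)\#$ for all $\Gamma\subseteq\Sigma$, and let $z=\ell(\Sigma)$. Let $i_\Gamma$ be the position at which the factor for $\Gamma$ starts. If $j\in J$ carries $\sigma$, then $(uz)[i_\Gamma,j]\models\varphi_n$ if and only if $\sigma\in\Gamma$. So, if $\psi$ is strongly equivalent to $\varphi_n$, the rows $i_\Gamma$ of $M_\psi$ are pairwise distinct. Lemma 3.1 gives $2^N\le2^{|\psi|}N$, that is, $|\psi|\ge2^n-n$.

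Over the letters $p$ and $\#$, encode the separator by $\{\#,p\}$. Encode $\sigma\in\Sigma$ by $\{\#\}$ followed by $n$ symbols, the $r$-th being $\{p\}$ if $p_r\in\sigma$ and $\emptyset$ otherwise. The formula
$$\neg(\#\wedge p)\ \mathsf U\ \Big(\#\wedge\neg p\wedge\bigwedge_{r=1}^n\big(\mathsf X^rp\leftrightarrow\mathsf F(p\wedge\mathsf X^{n-r}\neg\mathsf X\top)\big)\Big)$$
has $O(n)$ distinct subformulas. On the encodings of $u$ and $z$, its rows $i_\Gamma$ already differ on the columns at which a code ends. Now $|J|=(n+1)N$, and the bound follows as before. ∎

### 3.3 Removing the past from $\mathsf{HS}_{\mathsf{ct}}$

Call a formula *forward* if it does not contain $\langle\overline E\rangle$. All ABE formulas are forward. The truth of a forward formula on an interval does not depend on what precedes the interval.

We add a letter $\ddagger$, which separates *groups* of blocks, and define
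$$\begin{aligned}
\mathit{seen}&:=\langle\overline E\rangle\Big(\neg\mathit{first}(\#)\wedge[\overline E]\neg\mathit{first}(\#)\wedge\bigwedge_{r=1}^n\big(\mathit{first}(p_r)\leftrightarrow\mathit{last}(p_r)\big)\Big),\\
\mathit{block}&:=\neg\mathit{pt}\wedge\mathit{first}(\#)\wedge\mathit{last}(\#)\wedge[B][E]\big(\mathit{pt}\to(\neg\#\wedge\mathit{seen})\big),\\
\psi_n&:=\langle E\rangle\big([E]\neg\mathit{first}(\ddagger)\wedge(\mathit{block}\vee\langle B\rangle\mathit{block})\big).
\end{aligned}$$
The formula $\psi_n$ has length $O(n)$. In $\mathsf{HS}_{\mathsf{ct}}$, a point satisfies $\mathit{seen}$ if it agrees on $p_1,\dots,p_n$ with an earlier point in the first block of the computation. Thus, on an initial trace, $\psi_n$ asks for a block of the last group, enclosed between two $\#$, all of whose symbols occur in the first block.

The evaluation of a $\mathsf{BE\overline E}$ formula on an initial trace never leaves that trace, so it defines a first-order property of the labeling word. Such properties are LTL-definable [6, 8], and hence BE-definable (see Theorem 4.6 below). Every $\mathsf{BE\overline E}_{\mathsf{ct}}$ formula therefore agrees with some BE formula on all initial traces.

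**Theorem 3.3.** *Let $\chi$ be a forward formula that, in $\mathsf{HS}_{\mathsf{ct}}$, agrees with $\psi_n$ on all initial traces of all finite Kripke structures. Then $|\chi|\ge\binom{N}{N/2}-N-n=2^{\Omega(2^n)}$.*

*Proof.* Let $\mathcal H$ be the set of subsets of $\Sigma$ of cardinality $N/2$, and let $m=|\mathcal H|$. Writing concatenation as a product, put
$$u=\prod_{\Gamma\in\mathcal H}\ell(\Gamma)\#,\qquad z=\prod_{\mathcal F\subseteq\mathcal H}\Big(\ddagger\,\#\prod_{\Delta\in\mathcal F}\ell(\Delta)\#\Big).$$
Let $i_\Gamma$ be the first position of the factor for $\Gamma$ in $u$, and let $j_{\mathcal F}$ be the last position of the group for $\mathcal F$.

Since $\chi$ is forward, $M_\chi(i_\Gamma,j_{\mathcal F})$ is also the value of $\chi$ on the corresponding *initial* trace of $\mathcal K((uz)_{\ge i_\Gamma},\emptyset)$. On that trace, $\psi_n$ holds if and only if $\Delta\subseteq\Gamma$ for some $\Delta\in\mathcal F$, that is, if and only if $\Gamma\in\mathcal F$. The $2^m$ columns $j_{\mathcal F}$ are therefore distinct. By Lemma 3.1, $2^m\le2^{|\chi|}|I|$, where $|I|=m(N/2+1)\le2^NN$. The claim follows, since $m\ge2^N/(N+1)$. ∎

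### 3.4 Preserving only the models

When the target is BE, both bounds survive the weakening of the requirement to equivalence. The reason is the next lemma.

**Lemma 3.4.** *For every BE formula $\chi$ of size $s$ and every $a\subseteq\mathit{AP}$, there is a BE formula $\chi^a$ of size $O(s^2)$ such that, for all finite words $w$, we have $w\models\chi^a$ if and only if $\mathcal K(w,a)$ is a model of $\chi$.*

*Proof.* We first claim that a BE formula of modal depth at most $d$ does not distinguish $va^t$ from $va^{t+1}$, for any possibly empty finite $v$ and any $t\ge d+1$. The proof is by structural induction, and only the modal cases need attention.

For $\langle B\rangle\xi$, the only new proper prefix of $va^{t+1}$ is $va^t$, which agrees on $\xi$ with $va^{t-1}$. For $\langle E\rangle\xi$, match the proper suffixes $v'a^{t+1}$ and $v'a^t$, where $v'$ is a possibly empty suffix of $v$ shorter than $v$. The remaining proper suffixes are $a,\dots,a^t$ on one side and $a,\dots,a^{t-1}$ on the other, and $a^t$ agrees on $\xi$ with $a^{t-1}$. This proves the claim.

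Let $\chi_*=\chi\wedge[B]\chi$, whose modal depth is at most $s$. By the claim, $\mathcal K(w,a)$ is a model of $\chi$ if and only if $wa^{s+1}\models\chi_*$.

For each subformula $\xi$ of $\chi_*$ and each $t\le s+1$, we define $\xi^{(t)}$ so that $w\models\xi^{(t)}$ if and only if $wa^t\models\xi$. Let $\xi^{(0)}=\xi$. For $t\ge1$, the operation commutes with the Boolean connectives, and:

- $p^{(t)}$ is $p$ if $p\in a$, and $\bot$ otherwise;
- $(\langle B\rangle\xi)^{(t)}=\xi^{(t-1)}\vee(\langle B\rangle\xi)^{(t-1)}$;
- $(\langle E\rangle\xi)^{(t)}$ is $\top$ if one of $a,\dots,a^t$ satisfies $\xi$, and $\langle E\rangle(\xi^{(t)})$ otherwise.

Each pair $(\xi,t)$ contributes a bounded number of subformulas, so $\chi^a:=\chi_*^{(s+1)}$ is as required. ∎

**Theorem 3.5.** *There are LTL formulas $\varphi_n'$ and $\mathsf{BE\overline E}_{\mathsf{ct}}$ formulas $\psi_n'$ of length $O(n)$, each equivalent to some BE formula, such that:*

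1. *every BE formula equivalent to $\varphi_n'$ has size $\Omega(2^{n/2})$;*
2. *every BE formula equivalent to $\psi_n'$ has size $2^{\Omega(2^n)}$.*

*Proof.* Let $\mathit{end}$ be a new proposition letter and $a=\{\mathit{end}\}$.

(Item 1) Obtain $\tilde\varphi_n$ from $\varphi_n$ by conjoining $\neg\mathit{end}$ to every argument of $\mathsf X$ and $\mathsf U$. Put $\varphi_n'=(\neg\mathit{end}\wedge\mathsf F\,\mathit{end})\to\tilde\varphi_n$. A finite or infinite word violates $\varphi_n'$ exactly when it contains $\mathit{end}$ and the part before the first occurrence is non-empty and violates $\varphi_n$. Hence an infinite word satisfies $\varphi_n'$ if and only if all its finite prefixes do. So $\varphi_n'$ is equivalent to its BE translation over finite words.

If $\chi$ is a BE formula equivalent to $\varphi_n'$, then $\chi^a$ agrees with $\varphi_n$ on all finite words without $\mathit{end}$. Only such words occur in the proof of Theorem 3.2, so $O(|\chi|^2)\ge2^n-n$.

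(Item 2) Put $\psi_n'=\mathit{last}(\mathit{end})\to\psi_n$. It has a BE equivalent by the observation preceding Theorem 3.3. Appending copies of $a$ to an initial trace does not affect $\psi_n$, since $a$ contains neither $\#$ nor $\ddagger$. So, for $w$ without $\mathit{end}$, the structure $\mathcal K(w,a)$ is a model of $\psi_n'$ if and only if $\psi_n$ holds on an initial trace labeled by $w$. If $\chi$ is a BE formula equivalent to $\psi_n'$, the proof of Theorem 3.3 therefore applies to $\chi^a$. ∎

## 4 A singly exponential translation

In this section, we show that the bound of Theorem 3.2 is optimal up to a constant factor in the exponent. All arguments apply to both finite and infinite words.

The difficulty is the following. An until formula is decided at the *first* position of a certain kind, and to isolate that position BE has to pass to a prefix. The kind of a position, however, may depend on the discarded part of the word. We show that one can always cut the word at a safe place, after which some temporal subformula can be replaced by a constant.

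### 4.1 Modes and runs

Fix an LTL formula $\varphi$ with $k$ subformulas whose main operator is $\mathsf X$ or $\mathsf U$. The strict until $\alpha\,\mathsf U^+\beta$ holds at $i$ if $\beta$ holds at some $l>i$ and $\alpha$ holds strictly between $i$ and $l$. We rewrite $\mathsf X\alpha$ as $\bot\,\mathsf U^+\alpha$, and $\alpha\,\mathsf U\beta$ as $\beta\vee(\alpha\wedge(\alpha\,\mathsf U^+\beta))$. We then name the strict until formulas $x_1,\dots,x_k$, with subformulas first.

Thus $x_r$ stands for $\alpha_r\,\mathsf U^+\beta_r$, where $\alpha_r$ and $\beta_r$ are propositional formulas over $\mathit{AP}\cup\{x_1,\dots,x_{r-1}\}$. The formula $\varphi$ becomes a propositional formula $\gamma$ over $\mathit{AP}\cup\{x_1,\dots,x_k\}$. These propositional formulas have $O(|\varphi|)$ subformulas altogether, and each has length $O(\|\varphi\|)$.

Suppose that bits $x_r(l)$ are assigned to the positions $l$ of a word $w$. We call $l$ an *$r$-reset* if $\beta_r\vee\neg\alpha_r$ is true under $w(l),x_1(l),\dots,x_{r-1}(l)$. The *value* of the reset is the truth value of $\beta_r$.

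**Definition 4.1 (Modes and runs).** A *mode* is a string $f\in\{0,1,*\}^c$ with $1\le c\le k$. An index $r\le c$ is *live* if $f_r=*$, and *frozen* otherwise. An *$f$-run* on $w$ is an assignment of bits $x_r(l)$, for $r\le c$, such that:

1. if $r$ is frozen, then $x_r(l)=f_r$ for all $l$;
2. if $r$ is live and $l'$ is the first $r$-reset strictly after $l$, then $x_r(l)$ is the value of $l'$;
3. if $r$ is live, $l<l'$, and there is no $r$-reset in $[l+1,l']$, then $x_r(l)=x_r(l')$.

The run is *standard* if, in addition, $x_r(l)=0$ whenever $r$ is live and no $r$-reset follows $l$.

By induction on $r$, every word has exactly one standard $f$-run. We will use the following immediate facts.

- For $f=*^k$, the standard run gives the truth values of the strict until formulas.
- The first $r$ components of the standard $f$-run form the standard run for $f_{\le r}:=f_1\cdots f_r$.
- The restriction of a standard run to a suffix is standard.
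- The restriction of a run to a prefix is a run, though not necessarily a standard one.

Given a run and an initial segment $P$ of the positions, we define a set of positions $Z_S$ for every set $S$ of indices:
$$Z_\emptyset=P,\qquad Z_{S\cup\{r\}}=\{l\mid\text{some }l'\in Z_S\text{ with }l'>l\text{ is an }r\text{-reset}\},$$
where $r$ exceeds all elements of $S$. Each $Z_S$ is an initial segment, and $Z_{S\cup\{r\}}\subseteq Z_S$ for such $r$. We write $S_{\le r}$ for $S\cap[1,r]$, and we put
$$S\langle r\rangle:=S_{\le r-1}\cup\{r\}.$$

The next lemma tells when indices can be frozen. It also tells when the values of a run at the end of the word are irrelevant.

**Lemma 4.2.** *Let $x$ be an $f$-run on $w$, let $C$ be the set of live indices of $f$, and let $P$ be an initial segment. Suppose that $S\subseteq C$, that $i\in Z_S$, and that $i\notin Z_{S\langle r\rangle}$ for all $r\in C\setminus S$. Let $g$ be obtained from $f$ by freezing each $r\in C\setminus S$ to $x_r(i)$. Then every $g$-run $y$ on $w$ agrees with $x$ at $i$. Moreover, $i$ belongs to the set $Z_S$ defined from $y$ and $P$.*

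*Proof.* Let $Y_r=\{l\ge i\mid l\in Z_{S_{\le r}}\}$, where the sets $Z$ refer to $x$. The sets $Y_0\supseteq Y_1\supseteq\cdots$ are intervals with least element $i$. We prove by induction on $r$ that:

- $x$ and $y$ agree on $Y_r$ in the components $1,\dots,r$;
- $Y_r$ is included in the set $Z_{S_{\le r}}$ defined from $y$.

This is trivial for $r=0$. For $r\ge1$, the inductive hypothesis implies that $x$ and $y$ have the same $r$-resets in $Y_{r-1}$, with the same values. There are three cases.

If $r\notin C$, then $Y_r=Y_{r-1}$, and both $x_r$ and $y_r$ are the constant $f_r$.

If $r\in C\setminus S$, then again $Y_r=Y_{r-1}$. Since $i\notin Z_{S\langle r\rangle}$, there is no $r$-reset in $Y_r\setminus\{i\}$. By condition 3, $x_r$ is constant on $Y_r$. Its value there is $x_r(i)=g_r$, which is the value of $y_r$.

If $r\in S$, every $l\in Y_r$ is followed by an $r$-reset in $Y_{r-1}$. As $Y_{r-1}$ is an interval containing $l$, the least such position is the first $r$-reset after $l$ in both runs. Condition 2 gives $x_r(l)=y_r(l)$. The same reset shows that $l$ belongs to the set $Z_{S_{\le r}}$ defined from $y$. ∎

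From now on, let $f$ be a mode of length $c$ whose last index is live. Let $C$ be its set of live indices and $C'=C\setminus\{c\}$. A finite word is *synchronizing* if $0\in Z_C$, for its standard $f$-run and with $P$ the set of all its positions. A word is *short* if none of its proper prefixes is synchronizing. A short word may be infinite.

**Lemma 4.3.**

1. *If $v$ is a synchronizing prefix of $w$, the standard $f$-runs on $v$ and $w$ agree at position $0$.*
2. *If $w$ is short, then $0\notin Z_C$, for the standard $f$-run on $w$ and with $P$ the set of inner positions.*

*Proof.* (Item 1) Apply Lemma 4.2 to $v$ with $S=C$ and $i=0$. Take as $x$ the standard run on $v$, and as $y$ the restriction to $v$ of the standard run on $w$.

(Item 2) Let $C=\{c_1<\dots<c_m\}$, and suppose that $0\in Z_C$. There are positions $0<l_m<\dots<l_1$ such that $l_1$ is inner and each $l_t$ is a $c_t$-reset. Let $x$ be the restriction of the run to the proper prefix $v=w[0,l_1]$. Then $0\in Z_C$ for $x$, with $P$ the set of all positions of $v$. Lemma 4.2, with $S=C$, transfers this to the standard run on $v$. So $v$ is synchronizing, a contradiction. ∎

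### 4.2 From LTL to BE

For every mode $f$ of length $c$, we construct a BE formula $\Theta_f$ such that, for every word $w$ with standard $f$-run $x$,
$$w\models\Theta_f\iff x_c(0)=1.\tag{1}$$
If $c$ is frozen, $\Theta_f$ is $\top$ or $\bot$. Otherwise we proceed by induction, assuming (1) for all modes with fewer live indices than $f$. These include the modes $f_{\le r}$ with $r<c$.

**Resets.** For $r\le c$, obtain $R_r$ from $\beta_r\vee\neg\alpha_r$, and $V_r$ from $\beta_r$, by replacing each $p$ with $\mathit{first}(p)$ and each $x_{r'}$ with $\Theta_{f_{\le r'}}$. Say that a BE formula *holds at $l$* if $w_{\ge l}$ satisfies it. Then $R_r$ holds exactly at the $r$-resets of $x$, and $V_r$ holds exactly at those of value $1$.

Following the definition of $Z_S$, put
$$\mathit{chain}_\emptyset(\xi)=\xi,\qquad\mathit{chain}_{S\cup\{r\}}(\xi)=\langle E\rangle\big(R_r\wedge\mathit{chain}_S(\xi)\big),$$
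where $r$ exceeds all elements of $S$. Among finite words, the formula $\mathit{sync}:=\mathit{chain}_C(\top)$ defines the synchronizing ones.

In the rest of this subsection, the sets $Z_S$ refer to the standard $f$-run $x$ on $w$, with $P$ the set of inner positions. Thus $\mathit{chain}_S(\neg\mathit{pt})$ holds at $l$ if and only if $l\in Z_S$.

**Patterns.** Order the subsets of $C'$ lexicographically: $S'\succ S$ if the least element of their symmetric difference is in $S'$. The *pattern* of an inner position $l$ is the greatest $S\subseteq C'$ such that $l\in Z_S$. Since the sets $Z_S$ are initial segments, patterns are non-increasing along the word. For $S\subseteq C'$, define
$$\begin{aligned}
\mathit{above}_S&:=\bigvee_{r\in C'\setminus S}\mathit{chain}_{S\langle r\rangle}(\neg\mathit{pt}),\\
\mathit{pat}_S&:=\mathit{chain}_S(\neg\mathit{pt})\wedge\neg\mathit{above}_S,\\
\mathit{start}_S&:=\mathit{pat}_S\wedge\bigvee_{r\in C'\setminus S}R_r .
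\end{aligned}$$

**Lemma 4.4.** *The formula $\mathit{above}_S$ holds exactly at the inner positions with pattern greater than $S$, and $\mathit{pat}_S$ holds exactly at those with pattern $S$. For $l\ge1$, the formula $\mathit{start}_S$ holds at $l$ if and only if $l$ is the least position with pattern $S$.*

*Proof.* If $r\in C'\setminus S$, then $S\langle r\rangle\succ S$. Conversely, let $l\in Z_{S'}$ with $S'\succ S$, and let $r$ be the least element of the symmetric difference. Then $r\in C'\setminus S$ and $S'_{\le r}=S\langle r\rangle$, so $l\in Z_{S\langle r\rangle}$. This proves the first sentence.

Now let $l\ge1$ have pattern $S$. Suppose that $l$ is an $r$-reset for some $r\in C'\setminus S$. Since $l\in Z_S\subseteq Z_{S_{\le r-1}}$, we get $l-1\in Z_{S\langle r\rangle}$. So all earlier positions have a greater pattern. Conversely, suppose that $l-1$ has a greater pattern. Then $l-1\in Z_{S\langle r\rangle}$ for some $r\in C'\setminus S$, whereas $l\notin Z_{S\langle r\rangle}$. The $r$-reset witnessing the membership of $l-1$ must then be $l$ itself. ∎

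**Short words.** For $S\subsetneq C'$, let $G_S$ be the set of modes obtained from $f$ by freezing the indices of $C'\setminus S$ in all possible ways. These modes have fewer live indices than $f$. Identifying bits with $\bot$ and $\top$, define
$$\begin{aligned}
\mathit{val}_S&:=\bigvee_{g\in G_S}\Big(\Theta_g\wedge\bigwedge_{r\in C'\setminus S}(\Theta_{f_{\le r}}\leftrightarrow g_r)\Big),\\
\mathit{sel}_S&:=\langle E\rangle(R_c\wedge\mathit{pat}_S)\wedge\neg\langle E\rangle(R_c\wedge\mathit{above}_S),\\
\mathit{get}_S&:=(\mathit{pat}_S\wedge\mathit{val}_S)\vee\langle E\rangle\Big(\mathit{start}_S\wedge\big(V_c\vee(\neg R_c\wedge\mathit{val}_S)\big)\Big),\\
\Theta'_f&:=\big(\neg\langle E\rangle(R_c\wedge\neg\mathit{pt})\wedge\langle E\rangle V_c\big)\vee\bigvee_{S\subsetneq C'}(\mathit{sel}_S\wedge\mathit{get}_S).
\end{aligned}$$
Intuitively, $\mathit{sel}_S$ identifies the pattern of the first $c$-reset. Then $\mathit{get}_S$ moves to the first position with that pattern, where $\mathit{val}_S$ reads off the answer using fewer live indices.

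**Lemma 4.5.** *If $w$ is short, then $w\models\Theta'_f$ if and only if $x_c(0)=1$.*

*Proof.* Suppose first that no inner position $l\ge1$ is a $c$-reset. Then every $\mathit{sel}_S$ fails, and $\Theta_f'$ reduces to $\langle E\rangle V_c$. There is at most one $c$-reset after $0$, namely the last position. So $\langle E\rangle V_c$ holds if and only if $x_c(0)=1$.

Otherwise, the first $c$-reset $l^*\ge1$ is inner, and the first disjunct of $\Theta'_f$ fails. Let $S$ be the pattern of $l^*$. If $S$ were $C'$, we would have $0\in Z_C$, against Lemma 4.3(2). Hence $S\subsetneq C'$.

Patterns are non-increasing, so $S$ is the greatest pattern of an inner $c$-reset after $0$. By Lemma 4.4, $\mathit{sel}_{S'}$ holds exactly for $S'=S$. It remains to show that $w\models\mathit{get}_S$ if and only if $x_c(0)=1$. Let $h\le l^*$ be the least position with pattern $S$.

*Claim.* If $h<l^*$, then $\mathit{val}_S$ holds at $h$ if and only if $x_c(h)=1$.

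Indeed, $l^*\in Z_S$ is a $c$-reset after $h$, so $h\in Z_{S\cup\{c\}}$. Since $h$ has pattern $S$, we have $h\notin Z_{S\langle r\rangle}$ for all $r\in C'\setminus S$. So Lemma 4.2 applies to $S\cup\{c\}$ and $h$. It gives $x_c(h)=y_c(h)$, where $y$ is the standard $g$-run and $g\in G_S$ freezes each $r\in C'\setminus S$ to $x_r(h)$. By the inductive hypothesis, only the disjunct of $\mathit{val}_S$ indexed by this $g$ can hold at $h$, and it holds if and only if $y_c(h)=1$. This proves the claim.

If $h=0$, then $\mathit{pat}_S$ holds at $0$, and $\mathit{start}_S$ holds at no later position. So $\mathit{get}_S$ reduces to $\mathit{val}_S$, and the claim applies.

If $h>0$, then $\mathit{pat}_S$ fails at $0$, and $h$ is the only later position satisfying $\mathit{start}_S$. So $w\models\mathit{get}_S$ if and only if $V_c\vee(\neg R_c\wedge\mathit{val}_S)$ holds at $h$. If $h=l^*$, this formula gives the value of $l^*$, which is $x_c(0)$. If $h<l^*$, there is no $c$-reset in $[1,h]$. The formula then reduces to $\mathit{val}_S$, and $x_c(0)=x_c(h)$, so the claim applies again. ∎

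**Arbitrary words.** We finally put
$$\Theta_f:=(\neg\langle B\rangle\mathit{sync}\wedge\Theta'_f)\ \vee\ \langle B\rangle(\mathit{sync}\wedge\neg\langle B\rangle\mathit{sync}\wedge\Theta'_f).$$
If $w$ is short, then $\Theta_f$ reduces to $\Theta'_f$, and (1) is Lemma 4.5. Otherwise, $\Theta_f$ evaluates $\Theta_f'$ on the shortest synchronizing prefix of $w$. That prefix is short, so (1) follows from Lemmata 4.5 and 4.3(1). This completes the induction.

**Theorem 4.6.** *Given an LTL formula $\varphi$ with $k$ temporal subformulas, one can construct a BE formula that holds on exactly the same finite and infinite words. It has size $O(|\varphi|\cdot5^k)$ and length $2^{O((k+1)\|\varphi\|)}$.*

*Proof.* In $\gamma$, replace each $p$ with $\mathit{first}(p)$ and each $x_r$ with $\Theta_{*^r}$. Correctness follows from (1).

Consider a mode $f$ with $m(f)$ live indices. The formulas $R_r$ and $V_r$ add $O(|\varphi|)$ subformulas altogether. There are at most $3^{m(f)}$ pairs $(S,g)$, so the rest of the definition of $\Theta_f$ adds $O(k\cdot3^{m(f)})$ subformulas. Since
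$$\sum_{f\in\{0,1,*\}^c}3^{m(f)}=5^c,$$
summing over all modes gives $O(|\varphi|\cdot5^k)$.

As for length, $\Theta_f$ is obtained from a scheme of length $2^{O(k)}\|\varphi\|$ by inserting formulas for modes with fewer live indices. This recursion has depth at most $k$, and $k\le\|\varphi\|$. ∎

### 4.3 From finitary CTL\* to ABE

Path quantifiers are handled by $\langle A\rangle$, as in the proof of [2, Theorem 4.6].

**Theorem 4.7.** *Given a finitary CTL\* formula $\varphi$, one can construct an ABE formula $\varphi^\circ$ that is strongly equivalent to it in both $\mathsf{HS}_{\mathsf{st}}$ and $\mathsf{HS}_{\mathsf{ct}}$. It has size $2^{O(|\varphi|)}$ and length $2^{O(\|\varphi\|^2)}$.*

*Proof.* We use induction on the nesting of path quantifiers. Regard the maximal subformulas $H=\exists_f\xi$ of $\varphi$ as new proposition letters, labeling the states where they hold, and apply Theorem 4.6. In the resulting formula, $H$ occurs only within $\mathit{first}(H)$. Replace $\mathit{first}(H)$ with
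$$(\mathit{pt}\wedge\langle A\rangle\xi^\circ)\vee\langle B\rangle(\mathit{pt}\wedge\langle A\rangle\xi^\circ).\tag{2}$$
By the inductive hypothesis, (2) holds on a trace if and only if $H$ holds at its first state. So the replacement preserves truth on every trace. The argument applies to any Kripke structure, and in particular to computation trees.

Theorem 4.6 is applied to at most $|\varphi|$ distinct formulas, which gives size $O(|\varphi|^2\cdot5^{|\varphi|})$. Lengths multiply along a branch of nested quantifiers, and the numbers $k+1$ along a branch sum to $O(\|\varphi\|)$. This gives the bound on length. ∎

Together with Theorem 3.2, these results yield the main statement of the paper.

**Corollary 4.8.** *Under strong equivalence, the worst-case size needed to translate a formula of size $n$ is $2^{\Theta(n)}$ in each of the following cases:*

1. *from LTL into BE, or into any of the three variants of HS;*
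2. *from finitary CTL\* into ABE, $\mathsf{HS}_{\mathsf{st}}$, or $\mathsf{HS}_{\mathsf{ct}}$.*

## 5 A characterization of $\mathsf{HS}_{\mathsf{ct}}$ with infinite intervals

The logic $\mathsf{HS}_{\mathsf{ct}}$ is strictly weaker than CTL\*, since it cannot express $\forall\mathsf Fp$ [2, Section 5]. In this section, we show that the extension proposed in the conclusions of [2] closes the gap exactly.

**Definition 5.1 ($\mathsf{HS}^\omega_{\mathsf{ct}}$).** The intervals of $\mathsf{HS}^\omega_{\mathsf{ct}}$ are the finite and infinite paths of $\mathcal C(\mathcal K)$, labeled homogeneously. The modality $\langle B\rangle$ ranges over proper (finite) prefixes, $\langle E\rangle$ ranges over proper suffixes, and $\langle\overline B\rangle$ and $\langle\overline E\rangle$ are their inverses. A structure $\mathcal K$ is a model of $\psi$ if $\psi$ holds on all initial paths, finite or infinite.

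We need one result of [2]. *Hybrid* $\mathrm{CTL}^*_{lp}$ extends CTL\* with past modalities (among them $\mathsf X^-$, $\mathsf F^-$, $\mathsf G^-$), position variables, and a binder ${\downarrow}x$ that assigns the current position to $x$. It is evaluated on initial infinite paths, and $\exists$ ranges over those that coincide with the current path up to the current position. A formula is *well-formed* if each subformula $\exists\xi$ has at most one free variable and, when it has a free variable $x$, occurs in the context $(\mathsf F^-x)\wedge\exists\xi$. By [2, Theorem 4.14], every well-formed sentence is equivalent to a CTL\* formula.

**Theorem 5.2.** *$\mathsf{HS}^\omega_{\mathsf{ct}}$, its fragment ABE, and CTL\* have the same expressive power. Every CTL\* formula $\varphi$ has an equivalent in that fragment of size $2^{O(|\varphi|)}$.*

*Proof.* The formula $\mathit{inf}:=\langle E\rangle\top\wedge[E]\langle E\rangle\top$ holds exactly on the infinite intervals. Given a CTL\* formula $\varphi$, repeat the construction of Theorem 4.7, using $\langle A\rangle(\mathit{inf}\wedge\xi^\circ)$ in (2) for a subformula $\exists\xi$. Since Theorem 4.6 covers infinite words, $\varphi^\circ$ agrees with $\varphi$ on all infinite paths of $\mathcal C(\mathcal K)$. Hence $\mathit{inf}\to\varphi^\circ$ is equivalent to $\varphi$.

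For the converse, we extend the translation of [2, Proposition 4.8], from which the first four clauses below are taken. We define two mappings $t$ and $t_\omega$, which commute with the Boolean connectives:
$$\begin{aligned}
t(p)&=\mathsf G^-(\mathsf F^-x\to p),\\
t(\langle B\rangle\psi)&=\mathsf X^-\mathsf F^-(t(\psi)\wedge\mathsf F^-x),\\
t(\langle E\rangle\psi)&={\downarrow}y.\,\mathsf F^-\big(x\wedge\mathsf{XF}\,{\downarrow}x.\,\mathsf F(y\wedge t(\psi))\big),\\
t(\langle\overline E\rangle\psi)&={\downarrow}y.\,\mathsf F^-\big(\mathsf{XF}x\wedge{\downarrow}x.\,\mathsf F(y\wedge t(\psi))\big),\\
t(\langle\overline B\rangle\psi)&=(\mathsf F^-x)\wedge\exists\big(\mathsf{XF}\,t(\psi)\vee\mathsf F^-(x\wedge t_\omega(\psi))\big),\\[4pt]
t_\omega(p)&=\mathsf Gp,\\
t_\omega(\langle B\rangle\psi)&={\downarrow}x.\,\mathsf F\,t(\psi),\\
t_\omega(\langle E\rangle\psi)&=\mathsf{XF}\,t_\omega(\psi),\\
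t_\omega(\langle\overline E\rangle\psi)&=\mathsf X^-\mathsf F^-t_\omega(\psi),\\
t_\omega(\langle\overline B\rangle\psi)&=\bot .
\end{aligned}$$
A simultaneous structural induction shows that, for every initial infinite path $\pi$ and all $i\le j$:

- $t(\psi)$ holds at position $j$ of $\pi$, with $x$ assigned to $i$, if and only if $\psi$ holds on the interval $\pi[i,j]$ of $\mathcal C(\mathcal K)$;
- $t_\omega(\psi)$ holds at position $i$ of $\pi$ if and only if $\psi$ holds on the interval $\pi_{\ge i}$.

Each clause spells out the semantics of its modality. In particular, a right extension of $\pi[i,j]$ lies on a path $\pi'$ that coincides with $\pi$ up to $j$. It is either $\pi'[i,j']$ with $j'>j$ or $\pi'_{\ge i}$, which accounts for the two disjuncts in $t(\langle\overline B\rangle\psi)$. An infinite interval has no right extension.

The formula $t_\omega(\psi)$ is a sentence, and $t(\psi)$ has no free variable other than $x$. Every path quantifier occurs in the required context. Hence $t_\omega(\psi)\wedge{\downarrow}x.\,\mathsf G\,t(\psi)$ is a well-formed sentence equivalent to $\psi$, and [2, Theorem 4.14] concludes the proof. ∎

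## 6 Conclusions and future work

We have shown that the translations of LTL into BE and of finitary CTL\* into ABE can be carried out with a single exponential blow-up. As long as truth on all traces must be preserved, no other HS modalities avoid this blow-up. The modality $\langle\overline E\rangle$, although redundant in $\mathsf{HS}_{\mathsf{ct}}$, can save two exponentials in describing initial traces. With infinite intervals, $\mathsf{HS}_{\mathsf{ct}}$ captures exactly CTL\*.

Two questions remain. The first concerns length instead of size: here our bounds for the translation into BE are $2^{\Omega(n)}$ and $2^{O(n^2)}$. The second is whether finitary CTL\* is still exponentially more succinct than ABE, $\mathsf{HS}_{\mathsf{ct}}$, or $\mathsf{HS}_{\mathsf{st}}$ when only the models must be preserved. A proof would have to exploit branching, because on a single computation the linear translation of LTL into AB [2, Theorem 3.3] is available.
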